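# VARIANCE REDUCTION BY SLICED INVERSE REGRESSION IN PARTIALLY LINEAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric component of a partial linear model can be estimated by applying sliced inverse regression (SIR) to $K$ basis functions and regressing on the leading SIR variates. We ask whether this improves on least squares with the whole basis, in squared error at the design points. Let $K/n\to\gamma\in(0,1)$, and let the number $H$ of slices tend to infinity with $H=o(n)$. Suppose that the basis approximates the signal and has balanced leverages, that the error has a density and finite variance, and that the parametric component is estimated consistently. We show that keeping the variates with eigenvalue above $2K/(n+K)$ is asymptotically optimal among all subsets. A shrunken version beats every scalar shrinkage of least squares, unless the regression of the signal on the noisy signal is linear. The linearity condition of SIR is not used. For a rich basis, a bounded signal and a regular error density, we obtain the exact limiting loss, which is positive and strictly below that of least squares. The conditions on the basis are verified for thin plate splines with knots at design points. In contrast, if $K/n\to0$ and $H^3\log n=o(K)$, no first order improvement is possible for normal errors, a rich basis, bounded linear predictors and a bounded signal with infinite support.

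**Mathematics Subject Classification.** 62G08, 62G20, 62J07.

**Keywords and phrases.** Leverage, partial linear model, shrinkage, sliced inverse regression, thin plate spline.

## 1. Introduction

In a partial linear model, a scalar response $Y$ is related to predictors $\boldsymbol X\in\mathbb R^p$ and $\boldsymbol Z\in\mathbb R^q$ by

$$Y=\mu+\boldsymbol X^T\boldsymbol\beta+g(\boldsymbol Z)+\varepsilon. \tag{1.1}$$

When $g$ is expanded in $K$ basis functions $\boldsymbol\phi=(\phi_1,\dots,\phi_K)^T$, least squares has variance of order $K/n$. Yoshida [16] proposed to apply the sliced inverse regression (SIR) of Li [11] to $\boldsymbol\phi(\boldsymbol Z)$ and the partial residual $Y-\boldsymbol X^T\tilde{\boldsymbol\beta}$, and then to regress on only $d\ll K$ SIR variates. Since the last regression has few parameters, he interpreted the procedure as a smoothing and variance reduction method. He supported this by simulations with $K=81$ and $n=200$ or $1000$. However, the variates are computed from the same responses, so counting parameters does not settle the matter. The theorems in [16] concern fixed $K$ under the linearity condition and make no comparison with least squares. This leads to our question. *Does the SIR step reduce the error of the fitted curve, and if so, which variates should be kept?*

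The large-dimensional theory of SIR has focused on estimation of the dimension reduction subspace under the linearity condition. Zhu *et al.* [17] allowed the dimension to diverge, and Lin *et al.* [13] showed that consistency in general requires it to be $o(n)$. Minimax rates were obtained by Lin *et al.* [12] and Huang *et al.* [7]. For nonlinear features, Lee *et al.* [10] removed the linearity condition, and Choi *et al.* [5] sharpened the convergence rate of the regularized estimator. To our knowledge, the loss of the refitted curve has not been determined.

We show that the answer depends on $K/n$. Suppose that $K/n\to\gamma\in(0,1)$, that the leverages are balanced, and that the other conditions in Assumptions A below hold. Then the right rule is to keep the variates whose eigenvalue exceeds $2K/(n+K)$, whatever the error density (Theorem 3.1). For a rich basis, a bounded signal and regular errors, the gain over least squares is strict. It does not come from smoothing: the estimator is asymptotically the unpenalized fit of a *transformed response* on all $K$ functions (Theorem 3.2). When $K/n\to0$, the errors are normal and there are not too many slices, the gain disappears under Assumptions C (Theorem 3.3). In these settings, SIR therefore helps in the regime in which its directions cannot be estimated consistently.

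Several earlier ideas are used. Chen and Li [4] described SIR through optimal transformations of the response, and the operator in Theorem 3.2 is that of Breiman and Friedman [2]. Our shrinkage factor has the form found by van der Merwe and Zidek [14] for multivariate linear regression (see also [3]). Here there is one response, its slice indicators do not follow a homoscedastic linear model, and their number diverges. Ignatiadis *et al.* [8] obtained empirical Bayes gains under an unknown error law by regressing one replicate on the others. In our argument, the off-diagonal part of the hat matrix takes the place of the replicates.

Section 2 defines the estimators and Section 3 states the theorems. Section 4 treats thin plate splines and particular error laws, and Section 5 discusses the limits of the results. All theorems are proved in the Appendix.

## 2. Estimation

Let $(Y_i,\boldsymbol X_i,\boldsymbol Z_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1), with $\varepsilon$ independent of $(\boldsymbol X,\boldsymbol Z)$. We write

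$$G=g(\boldsymbol Z),\qquad R=G+\varepsilon,\qquad \tilde R_i=Y_i-\boldsymbol X_i^T\tilde{\boldsymbol\beta},$$

where the pilot estimator $\tilde{\boldsymbol\beta}$ may use the whole sample. The procedures that we compare are location equivariant, so we take $\mu=0$ and $E[G]=0$. The symbols $\boldsymbol G,\boldsymbol R,\tilde{\boldsymbol R},\boldsymbol\varepsilon$ denote $n$-vectors, on which functions act componentwise. We put $\langle\boldsymbol u,\boldsymbol v\rangle=n^{-1}\sum_iu_iv_i$ with norm $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm. The relation $\boldsymbol u\approx\boldsymbol v$ means $\|\boldsymbol u-\boldsymbol v\|=o_P(1)$. The loss of a vector of fitted values is

$$L(\hat{\boldsymbol g})=\|\hat{\boldsymbol g}-\boldsymbol G\|^2 .$$

Let $P$ be the hat matrix of $1,\phi_1,\dots,\phi_K$. The basis may depend on $n$ and on $\boldsymbol Z_1,\dots,\boldsymbol Z_n$. Order the observations by $\tilde R_i$ and divide them into $H$ consecutive slices whose sizes differ by at most one. Let $\mathcal S$ be the space of vectors that are constant on slices, and let $Q$ be the orthogonal projection onto $\mathcal S$.

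If $\Phi$ is the centered $n\times K$ basis matrix, SIR solves $\Phi^TQ\Phi\boldsymbol\theta=\hat\lambda\Phi^T\Phi\boldsymbol\theta$. Equivalently, the variate $\Phi\boldsymbol\theta$ is an eigenvector of

$$M=PQP .$$

Let $\boldsymbol v_0=\boldsymbol 1,\boldsymbol v_1,\boldsymbol v_2,\dots$ be an orthonormal eigenbasis of the range of $P$, with eigenvalues $1=\hat\lambda_0\ge\hat\lambda_1\ge\dots\ge0$. The fitted and true coefficients are $\hat w_j=\langle\tilde{\boldsymbol R},\boldsymbol v_j\rangle$ and $w_j=\langle\boldsymbol G,\boldsymbol v_j\rangle$. For a set $J$ of indices, or a function $a$ on $[0,1]$, define

$$\hat{\boldsymbol g}_J=\sum_{j\in J}\hat w_j\boldsymbol v_j,\qquad \hat{\boldsymbol g}_a=\sum_ja(\hat\lambda_j)\hat w_j\boldsymbol v_j .$$

The choice $J=\{0,\dots,d\}$ is the mean regression step of [16], which we denote by $\hat{\boldsymbol g}_{(d)}$. Keeping all indices gives least squares, $P\tilde{\boldsymbol R}$. We propose the threshold and shrinkage estimators

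$$\hat{\boldsymbol g}_{\rm TH}=\sum_{\hat\lambda_j>2K/(n+K)}\hat w_j\boldsymbol v_j,\qquad 
\hat{\boldsymbol g}_{\rm SH}=\sum_{\hat\lambda_j>K/n}s_n(\hat\lambda_j)\hat w_j\boldsymbol v_j,\qquad s_n(x)=\frac{nx-K}{(n-K)x}. \tag{2.1}$$

**Remark 2.1.** If $\hat\lambda_j>0$, then $\boldsymbol v_j=PQ\boldsymbol v_j/\hat\lambda_j\in P\mathcal S$. Hence every fit on such variates belongs to $P\mathcal S$, however their number and coefficients are chosen.

## 3. Theoretical result

All limits of random quantities are in probability, as $n\to\infty$.

**Assumptions A.**

- A1. $E|\boldsymbol X|^2<\infty$, $0<\tau^2=E[G^2]<\infty$ and $\tilde{\boldsymbol\beta}\to\boldsymbol\beta$. The error has a density $f$, mean $0$ and variance $\sigma^2<\infty$.
- A2. $K/n\to\gamma\in(0,1)$, $H\to\infty$ and $H/n\to0$.
- A3. $P\boldsymbol G\approx\boldsymbol G$.
- A4. $n^{-1}\sum_iP_{ii}\,u(G_i)\to\gamma E[u(G)]$ for every bounded continuous $u$.

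Assumption A4 is what we mean by balanced leverages. The $P_{ii}$ need not be nearly equal, but their average must not depend on the level of the signal. Define

$$\Delta=E\Big[\Big(E[G|R]-\frac{\tau^2R}{\tau^2+\sigma^2}\Big)^2\Big],\qquad \bar x=\frac{\tau^2+\gamma\sigma^2}{\tau^2+\sigma^2},\qquad \kappa=\min\Big\{\frac{\gamma^2}{\bar x^2},\frac{2\gamma(\bar x-\gamma)}{\bar x^3}\Big\}>0 .$$

**Theorem 3.1.** *Under Assumptions* A, *the following statements hold.*

(i) *The true and fitted coefficients satisfy*
$$\sum_j\Big(\hat\lambda_jw_j-\frac{n\hat\lambda_j-K}{n-K}\,\hat w_j\Big)^2\to0 .$$

(ii) $L(P\tilde{\boldsymbol R})\to\gamma\sigma^2$, *and* $L(\hat{\boldsymbol g}_{\rm TH})=\min_JL(\hat{\boldsymbol g}_J)+o_P(1)$, *where the minimum is over all subsets.*

(iii) $\min_{c\in\mathbb R}L(cP\tilde{\boldsymbol R})\to L_{\rm JS}=\gamma\sigma^2\tau^2/(\tau^2+\gamma\sigma^2)$, *and*
$$L(\hat{\boldsymbol g}_{\rm SH})\le L_{\rm JS}-\kappa\Delta+o_P(1).$$

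Part (i) measures the selection effect of SIR: the true coefficient of a variate is approximately the fraction $s_n(\hat\lambda_j)$ of its fitted coefficient. The threshold in (2.1) is the point where this fraction equals $1/2$. By (iii), whenever $\Delta>0$, the estimator $\hat{\boldsymbol g}_{\rm SH}$ improves on James–Stein shrinkage [9], even when the latter uses the best factor in hindsight.

Deterministic limits require two more conditions.

**Assumptions B.**

- B1. $Pu(\boldsymbol G)\approx u(\boldsymbol G)$ whenever $E[u(G)^2]<\infty$.
- B2. $G$ is bounded, $f>0$, and $\chi(t)=\int f(e-t)^2/f(e)\,de$ is bounded on bounded sets.

Assumption B1 is what we mean by a rich basis. The normal, Laplace, logistic and Student densities satisfy the conditions on $f$ in B2. On square integrable functions of $R$, define

$$(Th)(R)=E\big[E[h(R)|G]\,\big|\,R\big].$$

This operator satisfies $0\le T\le I$ and is compact under B2 (see the Appendix). Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues on functions of mean zero, with orthonormal eigenfunctions $\psi_j$. Expand

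$$R=\sum_jc_j\psi_j(R),\qquad\text{and put}\quad x_j=\gamma+(1-\gamma)\lambda_j .$$

Sums involving $c_j$ include an index $j=\infty$, with $\lambda_\infty=0$, for the component of $R$ in the null space of $T$. Since $T$ maps $R$ to $E[G|R]$,

$$\sum_jc_j^2\lambda_j=\tau^2,\qquad\sum_jc_j^2(1-\lambda_j)=\sigma^2,\qquad\sum_jc_j^2\lambda_j(1-\lambda_j)=E[\operatorname{Var}(G|R)]. \tag{3.1}$$

**Theorem 3.2.** *Under Assumptions* A *and* B, *the following statements hold.*

(i) *Let $a$ be a bounded Borel function that is continuous at every $x_j$, and put $h_a=\sum_ja(x_j)c_j\psi_j$. Then $\hat{\boldsymbol g}_a\approx Ph_a(\boldsymbol R)$ and*
$$L(\hat{\boldsymbol g}_a)\to\sum_jc_j^2\big[\{1-a(x_j)\}^2\lambda_j+\gamma\,a(x_j)^2(1-\lambda_j)\big].$$

(ii) *The estimators in* (2.1) *satisfy*
$$L(\hat{\boldsymbol g}_{\rm TH})\to\sum_jc_j^2\min\{\lambda_j,\gamma(1-\lambda_j)\}<\gamma\sigma^2,\qquad 
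L(\hat{\boldsymbol g}_{\rm SH})\to L^*=\sum_jc_j^2\frac{\gamma\lambda_j(1-\lambda_j)}{x_j}.$$

(iii) *Let $0<\eta<\gamma$ and $\mathcal V_\eta=\operatorname{span}\{\boldsymbol v_j:\hat\lambda_j\ge\eta\}$. For every fixed $d$, this space contains $\boldsymbol v_0,\dots,\boldsymbol v_d$ with probability tending to one. Moreover,*
$$\min_{\boldsymbol v\in\mathcal V_\eta}L(\boldsymbol v)\to L^*\ge\gamma E[\operatorname{Var}(G|R)]>0 .$$

(iv) *Suppose that $\lambda_d>\lambda_{d+1}$, where $\lambda_{d+1}=0$ if there are only $d$ positive eigenvalues. If $H$ grows sufficiently slowly, then*
$$L(\hat{\boldsymbol g}_{(d)})\to\sum_{j>d}c_j^2\lambda_j+\gamma\sum_{j\le d}c_j^2(1-\lambda_j).$$

Even for $d=1$, the variance term in (iv) is proportional to $K/n$. The SIR step replaces the noise level $\sigma^2$ by that of a transformed response, at the price of a bias. We next show that this trade can lose all of its value when $K/n\to0$.

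**Assumptions C.**

- C1. A1 and B1 hold, $\varepsilon$ is normal, $\boldsymbol X$ and $G$ are bounded, and the support of $G$ is infinite.
- C2. $K/n\to0$, $\operatorname{rank}(P)/K\to1$ and $H^3\log n/K\to0$.

**Theorem 3.3.** *Under Assumptions* C,

$$\min_{\boldsymbol v\in P\mathcal S}L(\boldsymbol v)\ge\|\boldsymbol G-P\boldsymbol G\|^2+\{1-o_P(1)\}\frac{\sigma^2K}{n}.$$

Least squares with known $\boldsymbol\beta$ has loss $\|\boldsymbol G-P\boldsymbol G\|^2+\{1+o_P(1)\}\sigma^2K/n$. By Remark 2.1, no fit on SIR variates with positive eigenvalues improves on it to first order, even if the coefficients are chosen with knowledge of $g$.

**Remark 3.4.** Unbalanced designs can be handled by cross-validation. Assume A1–A3 and $\max_iP_{ii}\le1-\delta$ for a fixed $\delta>0$. Let $D=\operatorname{diag}(P_{ii})$ and $A=(I-D)^{-1}(P-D)$, so that $A\tilde{\boldsymbol R}$ is the vector of leave-one-out predictions. Then $A\tilde{\boldsymbol R}\approx\boldsymbol G+A\boldsymbol\varepsilon$, and Lemma A.1(b) gives $QA\tilde{\boldsymbol R}\approx QP\boldsymbol G$. Hence, for every $\eta>0$, the estimator
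$$\sum_{\hat\lambda_j\ge\eta}\hat\lambda_j^{-1}\langle QA\tilde{\boldsymbol R},\boldsymbol v_j\rangle\boldsymbol v_j$$
attains $\min_{\mathcal V_\eta}L$ up to $o_P(1)$, without A4.

**Remark 3.5.** The algorithm of [16] goes on to regress $\boldsymbol Y-\hat{\boldsymbol g}$ on the linear predictors. In the setting of Theorem 3.2(i), write $h_a(R)=\bar h(G)+\xi$ with $E[\xi|G]=0$. Then $\hat{\boldsymbol g}_a\approx\bar h(\boldsymbol G)+P\boldsymbol\xi$. Truncation of $\xi$ and a conditional variance bound give $n^{-1}\sum_i\boldsymbol X_i(P\boldsymbol\xi)_i\to0$. If $E[\boldsymbol X\boldsymbol X^T]$ is nonsingular, the updated coefficient therefore converges to
$$\boldsymbol\beta+E[\boldsymbol X\boldsymbol X^T]^{-1}E[\boldsymbol X\{G-\bar h(G)\}].$$
Thus A1 is preserved by the update when $E[\boldsymbol X|G]$ is constant, as in the simulations of [16]. Otherwise the update can lose the consistency of the pilot.

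## 4. Example

### 4.1. Thin plate splines

Let $m>q/2$ be an integer. Put $\phi(r)=r^{2m-q}$ for odd $q$ and $\phi(r)=r^{2m-q}\log r$ for even $q$. We use the radial functions of [16], with the first $K$ design points as knots: $\phi_k(\boldsymbol z)=\phi(|\boldsymbol z-\boldsymbol Z_k|)$.

**Proposition 4.1.** *Suppose that $\boldsymbol Z$ has a bounded density that is positive on a bounded open set $\Omega$ and zero elsewhere, and that $E[G^2]<\infty$. If $K\to\infty$, then* A3 *and* B1 *hold and $\operatorname{rank}(P)/K\to1$. If $K/n\to\gamma\in(0,1)$, then* A4 *also holds.*

No smoothness of $g$ is required.

### 4.2. Normal errors

For normal errors, $E[G|R]=R+\sigma^2f_R'(R)/f_R(R)$, where $f_R$ is the density of $R$. Hence $\Delta=0$ only if $G$ is normal. Under Assumptions A, the estimator $\hat{\boldsymbol g}_{\rm SH}$ therefore strictly improves on James–Stein shrinkage for every nonnormal signal.

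The gain can be large. Let $G=\pm\tau$ with equal probabilities, and put $v=E[\operatorname{Var}(G|R)]$. There is one positive eigenvalue. By (3.1), the limit in Theorem 3.2(iv) for $d=1$ equals $\gamma\tau^2v/(\tau^2-v)$. Comparison with the predictor $\tau\operatorname{sign}(R)$ gives $v\le2\tau^2e^{-\tau^2/(2\sigma^2)}$. The ratio of this limit to the least squares loss $\gamma\sigma^2$ thus tends to zero as $\tau/\sigma\to\infty$.

### 4.3. Laplace errors

Let $f(e)=e^{-|e|}/2$, let $G$ be bounded with $G\le b$, and put $h(r)=(r-b-1)1\{r>b\}$. Then $E[h(R)|G]=0$ and $E[Rh(R)]=E[h(R)^2]=\Pr(R>b)$. It follows that $c_\infty^2\ge\Pr(R>b)$, so both limits in Theorem 3.2(ii) are at most $\gamma\{\sigma^2-\Pr(R>b)\}$. For this error law, the relative gain does not vanish as $\gamma\downarrow0$.

### 4.4. Quantile and robust regression

In [16], the last regression may also use the check, composite quantile or Huber loss. For fixed $d$, all these fits lie in $\mathcal V_\eta$ with probability tending to one. Under Assumptions A and B, none of them has asymptotically smaller squared error than $\hat{\boldsymbol g}_{\rm SH}$, and none is consistent.

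## 5. Discussion

Under our assumptions, SIR on a proportionally large basis does reduce the loss, and the optimal truncation is given by an explicit eigenvalue threshold. The method does not replace smoothing. Its loss in Theorem 3.2 stays positive, whereas least squares on a rich basis with $K=o(n)$ is consistent.

Several cases are not covered. The variance assumption excludes the slash distribution used in [16]. Assumption A2 excludes a fixed number of observations per slice, and we have not verified A4 for knots on a grid. The condition on $H$ in Theorem 3.3 is probably not sharp. Finally, the results are asymptotic and concern the loss at the design points; we have not studied finite samples numerically.

## Appendix

We use two concentration inequalities for a function $W$ of independent random variables.

- **(I1)** If $W_i$ is the infimum of $W$ over the $i$th variable and $\sum_i(W-W_i)^2\le v$, then $\Pr(W-EW>t)\le e^{-t^2/(2v)}$ ([1], Thm. 6.7).
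- **(I2)** If the variables lie in $[-1,1]$ and $W$ is convex and $1$-Lipschitz, then $\Pr(|W-\operatorname{med}W|>t)\le4e^{-t^2/16}$ (Talagrand's inequality; [1], Thm. 7.12). For $W\ge0$, this implies $|\operatorname{med}W-(EW^2)^{1/2}|\le8$.

Let $\mathcal D$ be the $\sigma$-field of the predictors. Choose numbers $r_n\to0$ in $(0,1]$ with $\Pr(|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\le r_n)\to1$, and let $\mathcal B$ be the closed ball of radius $r_n$ about $\boldsymbol\beta$. We work on the event $\tilde{\boldsymbol\beta}\in\mathcal B$. For $b\in\mathcal B$, put
$$G_i^b=G_i+\boldsymbol X_i^T(\boldsymbol\beta-b),\qquad R_i^b=G_i^b+\varepsilon_i .$$
The *cutpoints* are the largest values of $\tilde R_i$ in the first $H-1$ slices. Note that $\tilde{\boldsymbol R}\approx\boldsymbol R$. Constants $C$ may change from line to line.

**Lemma A.1.** *Assume* A1 *and* A2. *Let $E[u(G,R)^2]<\infty$, and let $A$ be a $\mathcal D$-measurable matrix whose operator norm is bounded by a constant. Then $QA\,u(\boldsymbol G,\boldsymbol R)\approx\boldsymbol0$ in each of the following cases:*

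(a) $A=I$ *and* $E[u|R]=0$;

(b) $A$ *has zero diagonal and* $E[u|G]=0$;

(c) $A=\operatorname{diag}(P_{ii}-\gamma)$ *and* A4 *holds.*

*Proof.* By truncating and recentering, we can approximate $u$ in $L^2$ by bounded functions with the same constraint. We may therefore assume that $|u|\le1$ and that $A$ has norm at most one. Put $\boldsymbol\zeta=u(\boldsymbol G,\boldsymbol R)$ and $\boldsymbol e=A\boldsymbol\zeta$. For $|k|\le1$ and $b\in\mathcal B$, let $W(k,b)=\langle k(\boldsymbol R^b),\boldsymbol e\rangle$.

*Step 1: conditional means.* Let $F_x(r)=u(x,r)f(r-x)$. In all three cases, the off-diagonal terms of $W$ have conditional mean zero. Thus

$$E[W(k,b)|\mathcal D]=\frac1n\sum_iA_{ii}\int k(r)F_{G_i}\big(r-\boldsymbol X_i^T(\boldsymbol\beta-b)\big)\,dr .$$

Let $\omega(x,t)=\sup_{|y|\le t}\int|F_x(r-y)-F_x(r)|\,dr$. This is at most $2$ and tends to zero with $t$. Uniformly in $k$ and $b$,

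$$|E[W(k,b)|\mathcal D]|\le\int\Big|\frac1n\sum_iA_{ii}F_{G_i}(r)\Big|\,dr+\frac1n\sum_i\omega(G_i,r_n|\boldsymbol X_i|).$$

The second term tends to zero by dominated convergence. The first vanishes in case (b). In the other cases, approximate $F_x(r)$, in $L^1$ of the product of the law of $G$ and Lebesgue measure, by finite sums $\sum_lu_l(x)F^{(l)}(r)$ with bounded continuous $u_l$. In case (c), A4 then shows that the first term tends to zero. In case (a), the law of large numbers shows that it tends to $E|E[u|R]|=0$.

*Step 2: a finite class.* Fix $\delta\in(0,1)$ and $\ell>1$. Cover $[-\ell,\ell]$ by $O(H)$ disjoint intervals of length $\delta/H$, which we call cells. Let $\mathcal K$ consist of the $\{-1,0,1\}$-valued functions that are constant on cells and zero elsewhere. Let $\mathcal B'\subset\mathcal B$ be a minimal $\delta/(\ell H)$-net. Then $\mathcal K\times\mathcal B'$ has at most $e^{CH}$ elements.

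Changing $\varepsilon_i$ changes $nW(k,b)$ by at most
$$2|(A\boldsymbol\zeta)_i|+2|(A^Tk(\boldsymbol R^b))_i|+4 .$$
The squares of these bounds sum to at most $72n$. Hence (I1) applies conditionally to $W$ and $-W$ with $v=72/n$. Since $H=o(n)$, a union bound and Step 1 give

$$\max_{\mathcal K\times\mathcal B'}|W(k,b)|\to0. \tag{A.1}$$

Similarly, Hoeffding's inequality shows that the fraction of the $R_i^b$ in a union of cells differs from its conditional mean by $o_P(1)$, uniformly over such unions and over $b\in\mathcal B'$.

*Step 3: the random slices.* Let $\boldsymbol y=\operatorname{sign}(Q\boldsymbol e)\in\mathcal S$, and choose $b\in\mathcal B'$ within $\delta/(\ell H)$ of $\tilde{\boldsymbol\beta}$. Call a cell bad if it is within $\delta/H$ of a cutpoint. The bad cells have total length at most $4\delta$. Every other cell lies in the interval belonging to one slice. Define $k\in\mathcal K$ on such a cell by the value of $\boldsymbol y$ on that slice, and put $k=0$ elsewhere.

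We have $y_i=k(R_i^b)$ unless $|\boldsymbol X_i|>\ell$, or $|R_i^b|>\ell$, or $R_i^b$ lies in a bad cell. The fraction of these exceptions is at most $\pi+o_P(1)$, where

$$\pi=\Pr(|\boldsymbol X|>\ell)+\Pr(|R|>\ell-1)+\sup_{\operatorname{Leb}(U)\le4\delta}\int_Uf .$$

Since $\|\boldsymbol e\|\le1$, (A.1) and the Cauchy–Schwarz inequality yield

$$\frac1n\sum_i|(Q\boldsymbol e)_i|=\langle\boldsymbol y,\boldsymbol e\rangle\le2\sqrt\pi+o_P(1).$$

As $\pi$ can be made arbitrarily small, the left side tends to zero.

Finally, $E[e_i^4|\mathcal D]\le3$. This is clear for diagonal $A$, and in case (b) it follows from $E[e_i^4|\mathcal D]\le3(\sum_jA_{ij}^2)^2$. Jensen's inequality gives $n^{-1}\sum_i(Q\boldsymbol e)_i^4=O_P(1)$. Hölder's inequality between the first and fourth moments now gives $\|Q\boldsymbol e\|\to0$. □

**Lemma A.2.** *Under Assumptions* A, *let $u$ be a square integrable function of $(G,R)$, and put $h(R)=E[u|R]$. Then*

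$$Qu(\boldsymbol G,\boldsymbol R)\approx h(\boldsymbol R). \tag{A.2}$$

*If $E[u|G]=0$, then also*

$$QPu(\boldsymbol G,\boldsymbol R)\approx\gamma Qu(\boldsymbol G,\boldsymbol R). \tag{A.3}$$

Relation (A.2) is a version of the familiar consistency of slice means (*cf.* [6]), here with an estimated response.

*Proof.* If $k$ is Lipschitz with compact support and total variation $V$, then $k(\boldsymbol R)\approx k(\tilde{\boldsymbol R})$ and $\|(I-Q)k(\tilde{\boldsymbol R})\|^2\le2V^2/H$. Such functions are dense in $L^2$, so $Qh(\boldsymbol R)\approx h(\boldsymbol R)$. Lemma A.1(a), applied to $u-h$, gives (A.2). For (A.3), split $P-\gamma I$ into its off-diagonal and diagonal parts and use (b) and (c). □

*Proof of Theorem 3.1.* By A3 and Lemma A.2,

$$QP\boldsymbol R\approx Q\boldsymbol G+\gamma Q\boldsymbol\varepsilon\approx\gamma\boldsymbol R+(1-\gamma)Q\boldsymbol G. \tag{A.4}$$

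Put $\gamma_n=K/n$. Multiplying by $P$ and using A3 again, we obtain $(M-\gamma_nI)P\tilde{\boldsymbol R}\approx(1-\gamma_n)M\boldsymbol G$. In the basis $(\boldsymbol v_j)$, this is (i).

Since $Q\boldsymbol R\approx\boldsymbol R$, the inner product of (A.4) with $\boldsymbol R$ gives $\|P\boldsymbol R\|^2\to\tau^2+\gamma\sigma^2$. Also $\langle P\boldsymbol R,\boldsymbol G\rangle\to\tau^2$. The limits for least squares and for scalar shrinkage follow.

Let $\delta_j$ denote the expression in parentheses in (i). For every $J$,

$$L(\hat{\boldsymbol g}_J)=\|\boldsymbol G\|^2+\sum_{j\in J}(\hat w_j^2-2\hat w_jw_j).$$

If $\hat\lambda_j\ge\gamma_n/2$, the $j$th summand differs from $\hat w_j^2\{1-2s_n(\hat\lambda_j)\}$ by at most $4|\delta_j\hat w_j|/\gamma_n$. If $\hat\lambda_j<\gamma_n/2$, multiplying the definition of $\delta_j$ by $w_j$ shows that $\hat w_jw_j\le2|\delta_jw_j|/\gamma_n$. The summand is then at least $-4|\delta_jw_j|/\gamma_n$. By (i), the sum of all these errors is $o_P(1)$. Thus, uniformly in $J$,

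$$L(\hat{\boldsymbol g}_J)\ge\tau^2-\sum_j\hat w_j^2\{2s_n(\hat\lambda_j)-1\}_+-o_P(1), \tag{A.5}$$

where positive parts are zero at $\hat\lambda_j=0$. Since $s_n(x)>1/2$ exactly when $x>2K/(n+K)$, the estimator $\hat{\boldsymbol g}_{\rm TH}$ attains this bound up to $o_P(1)$. This proves (ii).

Let $s(x)=(x-\gamma)/\{(1-\gamma)x\}$. The positive part of $s_n$ converges uniformly to $s_+$, so (i) gives

$$L(\hat{\boldsymbol g}_{\rm SH})=\tau^2-\sum_js_+(\hat\lambda_j)^2\hat w_j^2+o_P(1). \tag{A.6}$$

Put $N=QPQ$ and $F(x)=xs_+(x)^2$. We have $P\tilde{\boldsymbol R}\approx PQ\boldsymbol R$ and $M(PQ)=(PQ)N$. The sum in (A.6) therefore equals $\langle\boldsymbol R,F(N)\boldsymbol R\rangle+o_P(1)$. By (A.4) and (A.2), the vector $(N-\bar xI)\boldsymbol R$ is asymptotically equivalent to the vector of sample values of
$$(1-\gamma)\Big\{E[G|R]-\frac{\tau^2R}{\tau^2+\sigma^2}\Big\}.$$
Hence

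$$\langle\boldsymbol R,(N-\bar xI)\boldsymbol R\rangle\to0,\qquad\|(N-\bar xI)\boldsymbol R\|^2\to(1-\gamma)^2\Delta. \tag{A.7}$$

We claim that, on $[0,1]$,

$$(1-\gamma)^2\{F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\}\ge\kappa(x-\bar x)^2. \tag{A.8}$$

For $x\ge\gamma$, the left side equals $\gamma^2(x-\bar x)^2/(x\bar x^2)$, so the inequality holds. On $[0,\gamma]$, the left side is affine and the right side is convex, so it remains to check $x=0$. There the left side is $2\gamma(\bar x-\gamma)/\bar x\ge\kappa\bar x^2$.

Apply (A.8) to $N$ and use (A.7). Since $\tau^2-(\tau^2+\sigma^2)F(\bar x)=L_{\rm JS}$, we obtain (iii). □

*Proof of Theorem 3.2.* For $x$ in the support of $G$, Jensen's inequality gives
$$\int\frac{f(r-x)^2}{f_R(r)}\,dr\le E[\chi(x-G)]\le C .$$
Hence $h\mapsto E[h(R)|G]$ is Hilbert–Schmidt and maps $L^2$ into bounded functions. Thus $T$ is compact, and $\psi_j=T\psi_j/\lambda_j$ is bounded whenever $\lambda_j>0$.

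Put $T_\gamma=\gamma I+(1-\gamma)T$. For square integrable $h$, write $h(R)=\bar h(G)+\xi$ with $E[\xi|G]=0$. By B1 and Lemma A.2,

$$QPh(\boldsymbol R)\approx Q\{\bar h(\boldsymbol G)+\gamma\boldsymbol\xi\}=Q\{\gamma h(\boldsymbol R)+(1-\gamma)\bar h(\boldsymbol G)\}\approx(T_\gamma h)(\boldsymbol R). \tag{A.9}$$

Consequently, for square integrable $h$ and $k$,

$$\langle k(\boldsymbol R),Ph(\boldsymbol R)\rangle\to E[k(R)(T_\gamma h)(R)], \tag{A.10}$$

and the same holds with $N$ in place of $P$.

Iterating (A.9) gives $\hat{\boldsymbol g}_a=a(M)P\tilde{\boldsymbol R}\approx Ph_a(\boldsymbol R)$ for every polynomial $a$. Together with (A.10), this shows that

$$\sum_j\varphi(\hat\lambda_j)\hat w_j^2\to\sum_j\varphi(x_j)x_jc_j^2 \tag{A.11}$$

for every polynomial $\varphi$. Both sides are integrals against finite measures on $[0,1]$, so these measures converge weakly in probability. Therefore (A.11) holds for every bounded Borel $\varphi$ that is continuous at all $x_j$.

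For a general $a$ in (i), choose a polynomial $a_0$ such that $\delta=\sum_jc_j^2\{a(x_j)-a_0(x_j)\}^2$ is arbitrarily small. By (A.11) and the law of large numbers, both $\|\hat{\boldsymbol g}_a-\hat{\boldsymbol g}_{a_0}\|^2$ and $\|P(h_a-h_{a_0})(\boldsymbol R)\|^2$ are at most $\delta+o_P(1)$. Hence $\hat{\boldsymbol g}_a\approx Ph_a(\boldsymbol R)$. By (A.10) and A3, the loss tends to
$$\tau^2+\sum_jc_j^2\{a(x_j)^2x_j-2a(x_j)\lambda_j\}.$$
With (3.1), this proves (i).

The limits in (ii) follow from the equality case of (A.5), from (A.6) and (A.11), and from $s(x_j)=\lambda_j/x_j$. If the first limit were $\gamma\sigma^2$, then (3.1) would force $c_j=0$ whenever $\lambda_j<\gamma/(1+\gamma)$. The variable $R$ would then be a finite sum of bounded functions, which contradicts $f>0$.

For (iii), apply (A.10) with $N$ to any $d+1$ orthonormal functions. The nonzero eigenvalues of $M$ and $N$ coincide and $T_\gamma\ge\gamma I$, so the min–max principle gives $\hat\lambda_d\ge\gamma-o_P(1)$. Next, Theorem 3.1(i) and (A.11) give

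$$\min_{\mathcal V_\eta}L=\|\boldsymbol G\|^2-\sum_{\hat\lambda_j\ge\eta}w_j^2\to\tau^2-\sum_j\frac{c_j^2\lambda_j^2}{x_j}=L^*.$$

The lower bound on $L^*$ follows from $x_j\le1$ and (3.1). It is positive because $f>0$ and $G$ is not constant.

For (iv), fix $t\in(x_{d+1},x_d)$. The min–max argument with $1,\psi_1,\dots,\psi_d$ gives $\Pr(\hat\lambda_d>t)\to1$. Now hold $H$ fixed. The slice indicators are then asymptotically equivalent to the indicators of the $H$ quantile intervals of $R$. Relation (A.10) does not involve the slices. It shows that the eigenvalues of $N$ on $\mathcal S$ converge to those of the compression of $T_\gamma$ to the span of these indicators. Compression does not increase the ordered eigenvalues, so $\Pr(\hat\lambda_{d+1}\ge t)\to0$ for each fixed $H$. By a diagonal argument, this holds uniformly over $H\le H_n^*$ for some $H_n^*\to\infty$. For $H\to\infty$ with $H\le H_n^*$, we thus have $\hat{\boldsymbol g}_{(d)}=\hat{\boldsymbol g}_a$ with probability tending to one, where $a=1_{(t,1]}$. Part (i) completes the proof. □

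*Proof of Theorem 3.3.* By C2, we may write $K$ for $\operatorname{tr}P$. By Pythagoras' theorem, it suffices to prove

$$\min_{\boldsymbol y\in\mathcal S}|P(\boldsymbol y-\boldsymbol G)|\ge\{\sigma-o_P(1)\}\sqrt K. \tag{A.12}$$

*Step 1: an analytic inequality.* Let $\mathcal I$ be a fixed compact interval that contains all possible values of $G_i^b$. For a function $u$ of at most linear growth, put

$$\bar u(x)=E[u(x+\varepsilon)],\qquad\nu(u)=\inf_{x\in\mathcal I}E[u(x+\varepsilon)^2]^{1/2},\qquad\|\bar u\|_*=\sup_{\mathcal I}(|\bar u|+|\bar u'|).$$

The function $\bar u$ is entire, and the Cauchy–Schwarz inequality gives

$$|\bar u(z)|\le E[u(x+\varepsilon)^2]^{1/2}e^{|z-x|^2/(2\sigma^2)},\qquad z\in\mathbb C,\ x\in\mathbb R. \tag{A.13}$$

Thus $\mathcal F=\{\bar u:\nu(u)\le1\}$ is a normal family. Suppose that $E[\bar u(G)^2]\to0$ along a sequence in $\mathcal F$. Every limit function vanishes on the support of $G$, which has an accumulation point, and hence vanishes identically. It follows that $\|\bar u\|_*\to0$. As $\|\cdot\|_*$ is bounded on $\mathcal F$, for every $\delta>0$ there is $C_\delta$ such that
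$$\|\bar u\|_*\le\delta+C_\delta E[\bar u(G)^2]^{1/2}\qquad\text{on }\mathcal F .$$

The family $\mathcal F$ is bounded and uniformly Lipschitz on $\mathcal I$. Assumption B1 and a finite net therefore show that $\|P\bar u(\boldsymbol G^b)\|\to E[\bar u(G)^2]^{1/2}$, uniformly over $\mathcal F\times\mathcal B$. By homogeneity, with probability tending to one,

$$\|\bar u\|_*\le2\delta\,\nu(u)+C_\delta\|P\bar u(\boldsymbol G^b)\|\qquad\text{for all }u\text{ and all }b\in\mathcal B. \tag{A.14}$$

*Step 2: nonrandom transformations.* For a bounded function $k$, define $V=V(k,b)\ge0$ by

$$KV^2=E\big[|P\{k(\boldsymbol R^b)-\boldsymbol G\}|^2\,\big|\,\mathcal D\big]=n\|P\{\bar k(\boldsymbol G^b)-\boldsymbol G\}\|^2+\sum_iP_{ii}\operatorname{Var}\{k(R_i^b)|\mathcal D\}.$$

There is an $x\in\mathcal I$ with $\operatorname{Var}k(x+\varepsilon)\le V^2$. For $u(r)=k(r)-r$, we obtain

$$\nu(u)\le\|\bar u\|_*+V+\sigma,\qquad\|P\bar u(\boldsymbol G^b)\|\le V\sqrt{K/n}+Cr_n .$$

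Insert these bounds in (A.14). Since $\delta$ is arbitrary, $\|\bar u\|_*\le o_P(1)(1+V)$, uniformly in $k$ and $b$. Moreover, $\sigma^2\bar k'(x)=\operatorname{Cov}\{k(x+\varepsilon),\varepsilon\}$, so $V\ge\sigma|1+\bar u'(x)|$. Consequently, uniformly in $k$ and $b$ and with probability tending to one,

$$V(k,b)\ge\sigma-o_P(1),\qquad\nu(k)\le C\{1+V(k,b)\}. \tag{A.15}$$

*Step 3: a finite class.* Consider the triples $(k,b,\alpha)$ with the following properties. The step function $k$ has values in $n^{-1}\mathbb Z\cap[-1,1]$ and fewer than $H$ jumps, all in $n^{-1}\mathbb Z\cap[-n,n]$. The point $b$ lies in a minimal $n^{-1}$-net of $\mathcal B$, and $\alpha\in n^{-1}\mathbb Z\cap(0,2/\tau+1]$. There are at most $e^{CH\log n}$ triples. By (I2), Hoeffding's inequality and a union bound, with probability tending to one all of them satisfy

$$|P\{k(\boldsymbol R^b)-\alpha\boldsymbol G\}|\ge\alpha\sqrt K\,V(k/\alpha,b)-C\sqrt{H\log n}, \tag{A.16}$$

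$$\frac1n\sum_i|k(R_i^b)|\le C\nu(k)+C\sqrt{H\log n/n}. \tag{A.17}$$

In (A.17), we bounded the conditional mean by applying (A.13) to $|k|$. By Chernoff's bound, we may also assume that every interval of length $1/n$ contains at most $C\log n$ of the $R_i^b$, for every $b$ in the net, and that $\max_i|\tilde R_i|\le n$.

*Step 4: the random slices.* Let $\boldsymbol y\in\mathcal S$ and $t=\max_i|y_i|$. If $t<\tau/2$, then $|P(\boldsymbol y-\boldsymbol G)|\ge\sqrt n\{\tau/2-o_P(1)\}$, which exceeds the bound in (A.12).

Otherwise, round the cutpoints, the values of $\boldsymbol y/t$ and $\tilde{\boldsymbol\beta}$ to obtain $k$ and $b$, and choose $\alpha\in[1/t,1/t+1/n]$. We have $|k(R_i^b)-y_i/t|\le1/n$, except for at most $CH\log n$ observations near the cutpoints. Hence

$$|k(\boldsymbol R^b)-\boldsymbol y/t|+|(\alpha-1/t)\boldsymbol G|\le C\sqrt{H\log n}. \tag{A.18}$$

Since $|y_i|=t$ on a whole slice, $n^{-1}\sum_i|y_i|/t\ge1/(2H)$. By (A.17), (A.18) and $H^3\log n=o(n)$, it follows that $\nu(k)\ge1/(CH)$. Put $V=V(k/\alpha,b)$. Applying (A.15) to $k/\alpha$ gives $1\le CH\alpha(1+V)$. Now (A.16) and (A.18) yield

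$$|P(\boldsymbol y-\boldsymbol G)|\ge t\big\{\alpha\sqrt K\,V-C\sqrt{H\log n}\big\}\ge t\alpha\sqrt K\Big\{V-C(1+V)\sqrt{H^3\log n/K}\Big\}.$$

Since $t\alpha\ge1$ and $V\ge\sigma-o_P(1)$, this proves (A.12). □

*Proof of Proposition 4.1.* Let $f_Z$ be the density of $\boldsymbol Z$. Up to a nonzero constant, $\phi(|\cdot|)$ is a fundamental solution of the $m$th power of the Laplacian. Suppose that $u(\boldsymbol Z)$ is square integrable and orthogonal to $\phi(|\boldsymbol Z-\boldsymbol t|)$ for every $\boldsymbol t\in\Omega$. Applying this differential operator in $\boldsymbol t$, in the sense of distributions, gives $uf_Z=0$ on $\Omega$. Finite combinations of these translates are therefore dense in $L^2$. The knots become dense in $\Omega$, and $\phi$ is uniformly continuous on bounded sets. This proves B1 and A3.

We next use the stability bound for polyharmonic splines ([15], Chap. 12). Suppose that the knots have mutual distances at least $\delta_0$, and that $\sum_ku_k\pi(\boldsymbol Z_k)=0$ for all polynomials $\pi$ of degree less than $m$. Then
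$$\Big|\sum_{k,l}u_ku_l\phi(|\boldsymbol Z_k-\boldsymbol Z_l|)\Big|\ge c\,\delta_0^{2m-q}|\boldsymbol u|^2,$$
where $c>0$ depends only on $m$ and $q$. As $f_Z$ is bounded, we can take $\delta_0=n^{-3}$ with probability tending to one. For such $\boldsymbol u$, the function $S_{\boldsymbol u}=\sum_ku_k\phi_k$ then satisfies

$$\sum_{i=1}^nS_{\boldsymbol u}(\boldsymbol Z_i)^2\ge n^{-C}|\boldsymbol u|^2. \tag{A.19}$$

In particular, $\operatorname{rank}(P)\ge K-C$.

To prove A4, fix an open set $U\subset\mathbb R^q$ and $\delta>0$. For sufficiently small $\varrho>0$, there are finitely many disjoint cubes of diameter $\varrho/6$, with centers at distance at least $\varrho$ from $U^c$, whose union has probability at least $\Pr(\boldsymbol Z\in U)-\delta$. Put $\ell=\lceil\log^2n\rceil$. Let $\mathcal U$ consist of the coefficient vectors that are supported on the knots in these cubes and that annihilate, within each cube, all polynomials of degree less than $\ell$. There are $O(\ell^q)$ constraints, so

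$$\dim\mathcal U\ge K\{\Pr(\boldsymbol Z\in U)-\delta-o_P(1)\}.$$

For $\boldsymbol z\in\Omega\setminus U$, the function $\boldsymbol t\mapsto\phi(|\boldsymbol z-\boldsymbol t|)$ has a uniformly bounded holomorphic extension to the complex ball of radius $\varrho/3$ about each center. Indeed, the real part of $\sum_l(z_l-t_l)^2$ is at least $2\varrho^2/9$ there. By Cauchy's estimates, its Taylor polynomial of degree $\ell-1$ has error at most $C2^{-\ell}$ on the cube. Therefore
$$|S_{\boldsymbol u}(\boldsymbol z)|\le C2^{-\ell}\sqrt K\,|\boldsymbol u|,\qquad\boldsymbol u\in\mathcal U,\ \boldsymbol z\in\Omega\setminus U .$$

By (A.19), the vectors $(S_{\boldsymbol u}(\boldsymbol Z_i))_{i\le n}$ with $\boldsymbol u\in\mathcal U$ form a subspace of the range of $P$ of dimension $\dim\mathcal U$. Each of them has at most the fraction $n^C4^{-\ell}=o(1)$ of its squared norm outside $U$. The projection onto this subspace is dominated by $P$, and hence

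$$\frac1K\sum_{i:\boldsymbol Z_i\in U}P_{ii}\ge\{1-o(1)\}\frac{\dim\mathcal U}K\ge\Pr(\boldsymbol Z\in U)-\delta-o_P(1).$$

Since $\sum_iP_{ii}\le K+1$, the portmanteau theorem gives $K^{-1}\sum_iP_{ii}u(\boldsymbol Z_i)\to E[u(\boldsymbol Z)]$ for every bounded continuous $u$. Because $P_{ii}\le1$ and $n/K$ is bounded, approximation in $L^1$ extends this to all bounded measurable $u$. This proves A4. □
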